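# Master Equation for the Large-Population Limit of Stackelberg Games under Worst-Case Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time game with a leader and $N$ followers, all with privately observed Markov types. The leader commits to a policy that reacts to the empirical distribution of the followers' types, and she evaluates it at the followers' equilibrium that is worst for her. We assume finite type and action sets, Lipschitz data, and follower transitions that are bounded away from zero and do not depend on the leader's type. We assume neither uniqueness nor monotonicity. For a finite horizon, we show that the value she can guarantee against all $\varepsilon_N$-equilibria converges when $\varepsilon_N\to0$ and $\varepsilon_N\ge C/\sqrt N$. The order of this tolerance is sharp. The limit is given by a master equation whose Bellman step maximizes over *continuous* fields of multipliers, and a stationary version covers the discounted infinite horizon. This limit can differ from the value of the game with a continuum of followers. With two follower types, a finite horizon and rational semialgebraic data, the equation can be solved by an algorithm. In general it encodes the word problem for groups, already with three periods and fixed type sets, and there is no computable rate of convergence.

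## I. Introduction

Governments and platforms routinely announce rules that react to the aggregate behavior of a large population. A subsidy may depend on the infection rate, or a price on the number of users. The population often has several equilibrium responses to such a rule, and the designer cannot choose among them. She therefore needs to know what the rule guarantees.

Mean field games [2], [3] replace a large population by a continuum. Their master equation is a dynamic program whose state is the population distribution, and under a monotonicity condition it describes the limit of the finite games [4]. Vasal and Berry [1] proposed such an equation for discrete-time Stackelberg mean field games, where a privately informed leader commits to a policy and infinitely many followers respond. Their recursion optimizes the leader's prescription one period at a time. It does not specify which response the followers select, and it is not derived from a finite population.

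In this paper, we start from $N$ followers and let them play the equilibrium that is worst for the leader. She commits to her entire policy in advance, and within each period she moves first. We ask whether her value has a limit, and which master equation gives it. For finite games with Lipschitz data, whose follower transitions are positive and do not depend on the leader's type, we answer both questions (Theorems 1 and 2). The convergence is for approximate equilibria with vanishing tolerance. For exact equilibria we prove that the same number is an asymptotic lower bound, and an example shows that equality can fail.

The equation has an unusual form. To remove an unwanted mean field $m$, the leader promises a continuation that contradicts the expectations under which the followers would produce $m$. Such a promise is described by a vector of multipliers $\Lambda(m)$. Facing a continuum, she can choose it separately for each $m$. Facing a finite population, she cannot, because sampling noise mixes the promises made at nearby points. We show that the exact cost of this noise is that $\Lambda$ must be continuous.

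The closest results are the following. Djete [5] proves convergence of $N$-agent principal problems when the principal chooses the equilibrium. Guo, Hu and Zhang [6] study worst-case $\varepsilon$-equilibria of a continuum when the leader acts once, at the start. Li, Zhang and Zhu [7] study a worst-case leader with a fixed number of followers in a diffusion model. They also define her value through a vanishing tolerance, and they derive a dynamic programming equation heuristically. Bassetto [8] and Atkeson, Chari and Kehoe [9] use off-path commitments to remove equilibria of a continuum. To our knowledge, the large-population limit for a worst-case leader who uses feedback has not been characterized before.

Our proofs borrow the common information approach [10], multipliers as state variables [11], and recursions on sets of continuation values [12]. That noise makes a single player negligible is classical [13], and our coupling for it follows [14]. That noise can serve the players as public randomization appears in [15]. The use of an extension problem to prove undecidability follows the idea of [16], [17].

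We apply the equation to two examples. The first is a technology adoption game, in which the leader guarantees full adoption by a continuum but only one quarter in the large-population limit. In the second, a three-period game with competing technologies, she can guarantee adoption exactly when a given loop in a polyhedron is contractible. This holds for exact equilibria as well.

Section II gives the model, and Section III the value and the common agent approach. Section IV contains the master equation and the main theorems. Section V treats two follower types, Section VI the examples, and Section VII concludes. The longer proofs are in the appendices.

### A. Notation

For a finite set $S$, $\mathcal P(S)$ is the set of probability vectors on $S$. We write $z_{1:t}=(z_1,\dots,z_t)$. The norm $|\cdot|$ and all distances between vectors are $\ell_1$, and $\operatorname{conv}$ is the convex hull. The letter $C$ denotes a constant that depends only on the game and on the finite horizon under consideration. It may change from line to line.

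## II. Model

The leader has a type $y_t\in Y$ and an action $b_t\in B$. Follower $i\in\{1,\dots,N\}$ has a type $x^i_t\in X$ and an action $a^i_t\in A$. All four sets are finite. Initially $y_1\sim\pi_1$ and $x_1^i\sim m_1$, independently. In each period $t\le T$:

1. Each player sees her or his own type, and everyone sees the empirical distribution $z_t$ of the followers' types.
2. The leader publicly takes the action $b_t$.
3. The followers take their actions privately and simultaneously.
4. New types are drawn independently, as $y_{t+1}\sim Q^l(\cdot|z_t,y_t,b_t)$ and $x^i_{t+1}\sim Q^f(\cdot|z_t,b_t,x^i_t,a^i_t)$.

Follower $i$ earns $R^f(z_t,y_t,b_t,x^i_t,a^i_t)$. The leader earns the average over $i$ of $R^l(z_t,y_t,b_t,x^i_t,a^i_t)$, which covers both revenue and social welfare. Rewards are discounted by $\delta\in(0,1]$, are bounded in absolute value by $\bar R$, and are not observed during play.

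When $T<\infty$, the sets, kernels and rewards may depend on $t$, and we suppress this dependence. When $T=\infty$, they do not, and $\delta<1$.

**Assumption.** The kernels and rewards are Lipschitz in $z$. There is $\eta>0$ such that all entries of $m_1$ and $Q^f$ are at least $\eta$. From period 2 on, $X$ has at least two elements.

The information structure is that of [1], except that the followers see $b_t$ before they act. As in the mean field update of [1], $Q^f$ does not depend on the leader's type.

A policy $\sigma$ of the leader, and a strategy $\tau^i$ of a follower, may randomize and may depend on everything that the player has observed. Strategies are defined on all sequences of observations, including impossible ones. We write $J^l(\sigma,\tau)$ and $J^i(\sigma,\tau)$ for the expected total rewards.

## III. Preliminaries

### A. Robust Stackelberg value

Given $\sigma$, a profile $\tau=(\tau^1,\dots,\tau^N)$ is an *$\varepsilon$-equilibrium* if no follower can gain more than $\varepsilon$ by changing his strategy. It need not be symmetric or Markov.

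**Definition 1.** The robust Stackelberg value is
$$W_N(\varepsilon)=\sup_\sigma\ \inf\{J^l(\sigma,\tau):\tau\text{ is an }\varepsilon\text{-equilibrium given }\sigma\}.$$

### B. Common agent approach

The public history is $h_t=(z_{1:t},b_{1:t-1})$. A *prescription* is a map $g:Y\to\mathcal P(B)$ for the leader, or a map $\gamma:X\to\mathcal P(A)$ for the followers. Given a belief $\pi\in\mathcal P(Y)$ and a prescription $g$, let
$$p_b=\sum_y\pi(y)g(b|y),\qquad \pi_b(y)=\pi(y)g(b|y)/p_b .$$
Terms with $p_b=0$ are omitted from all sums.

Let $s=(\pi,z,b)$ be the public situation after the leader has moved. For a vector $w\in\mathbb R^X$ of continuation values, define
$$\begin{aligned}
F_s&=\sum_y\pi(y)Q^l(\cdot|z,y,b),\\
\phi_s(\gamma)&=\sum_{x,a}z(x)\gamma(a|x)Q^f(\cdot|z,b,x,a),\\
r_s(\gamma)&=\sum_{y,x,a}\pi(y)z(x)\gamma(a|x)R^l(z,y,b,x,a),\\
q_s(x,a;w)&=\sum_y\pi(y)R^f(z,y,b,x,a)+\delta\sum_{x'}Q^f(x'|z,b,x,a)w(x').
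\end{aligned}$$
Let $(M_sw)(x)=\max_aq_s(x,a;w)$. Let $BR_s(w)$ be the set of prescriptions $\gamma$ that use only maximizing actions at every $x$.

**Lemma 1.** Every leader policy can be replaced, without changing any payoff under any $\tau$, by one that assigns a prescription $g$ to each public history. The common belief is then updated by $\pi_{t+1}=F_{((\pi_t)_{b_t},z_t,b_t)}$, whatever $\tau$ is. Given the public history, the leader's type is independent of the followers' types and actions.

The proof is in Appendix A. From now on all leader policies have this form.

## IV. Master equation for the robust value

### A. Backward recursion

Let $T<\infty$. We define $V_t(\pi,z,\lambda)$ for beliefs $\pi$, full-support mean fields $z$, and multipliers $\lambda\in\mathbb R^X$.

1. Set $H_{T+1}=0$, $H_t=\bar R+\delta H_{t+1}$, and
$$V_{T+1}(\pi,z,\lambda)=-H_{T+1}(1+|\lambda|).$$
Thus $V_{T+1}=0$. A positive $H_{T+1}$ will be used for the infinite horizon.

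2. For $t=T,\dots,1$, let $\mathcal E_t(s)=\{(\gamma,w):\|w\|_\infty\le H_{t+1},\ \gamma\in BR_s(w)\}$. Writing $m=\phi_s(\gamma)$, set
$$U_t(s,\lambda)=\sup_{\Lambda}\ \inf_{(\gamma,w)\in\mathcal E_t(s)}\Big\{r_s(\gamma)+\lambda\cdot M_sw+\delta\big[V_{t+1}(F_s,m,\Lambda(m))-\Lambda(m)\cdot w\big]\Big\},\tag{1}$$
where the supremum is over all **continuous** maps $\Lambda:\mathcal P(X)\to\mathbb R^X$. Then set
$$V_t(\pi,z,\lambda)=\sup_g\sum_bp_b\,U_t\big((\pi_b,z,b),\lambda\big).\tag{2}$$

Let $V=V_1(\pi_1,m_1,0)$.

The number $V_t(\pi,z,\lambda)$ is the level that the leader can guarantee for her own payoff plus the $\lambda$-weighted sum of the followers' values. In (1) she announces the weights $\Lambda(m)$ that she will adopt after each next mean field $m$. The followers then choose a behavior $\gamma$ and an expectation $w$ that justifies it. The term in square brackets penalizes expectations that contradict her announcement.

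**Theorem 1.** Let $T<\infty$, and let the Assumption hold.

(a) For every $\theta>0$ there are a policy $\sigma$ and a constant $L$, both independent of $N$, such that for all $N\ge2$ and $\varepsilon\ge0$, every $\varepsilon$-equilibrium given $\sigma$ satisfies
$$J^l\ge V-\theta-L\big(\varepsilon+\sqrt{\log N/N}\big).$$

(b) There is a constant $C$ such that, for every $N$ and every policy, the followers have a symmetric $C/\sqrt N$-equilibrium with $J^l\le V+C/\sqrt N$.

Hence $W_N(\varepsilon_N)\to V$ whenever $\varepsilon_N\to0$ and $\varepsilon_N\ge C/\sqrt N$. Also $\liminf_NW_N(0)\ge V$.

*Proof.* The proof has two parts. Part 1 (Appendix B) turns fields $\Lambda$ that nearly attain (1) into a policy, and proves (a). Part 2 (Appendix C) turns any policy into continuous fields by a separation argument, and proves (b). ∎

**Remark.** Section VI-A gives a game in which $W_N(\varepsilon_N)$ converges to a number other than $V$ whenever $\varepsilon_N=o(N^{-1/2})$. So the order of the tolerance is sharp.

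### B. Infinite horizon

Let $T=\infty$ and $H=\bar R/(1-\delta)$. Let $\mathcal T$ be the map from $V_{t+1}$ to $V_t$ given by (1) and (2) with $H_{t+1}=H$. Let $V^{(0)}(\pi,z,\lambda)=-H(1+|\lambda|)$ and $V^{(k+1)}=\mathcal TV^{(k)}$.

**Theorem 2.** Under the Assumption, $V^{(k)}$ increases to a function $V^\infty$. This function is the least solution of $V^\infty=\mathcal TV^\infty$ that is at least $V^{(0)}$, and
$$\lim_{\varepsilon\downarrow0}\liminf_{N\to\infty}W_N(\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}W_N(\varepsilon)=V^\infty(\pi_1,m_1,0).$$

The proof is in Appendix D.

## V. Special case: When the followers have two types

Both examples of [1] have two follower types. In that case the graph of $\Lambda$ is a path, and (1) becomes a finite problem.

**Theorem 3.** Let $T<\infty$ and $|X|\le2$ in every period, and let the Assumption hold. Suppose that $\delta,\bar R,\pi_1,m_1$ are rational, and that the kernels and rewards are semialgebraic over $\mathbb Q$. Then every $V_t$ is semialgebraic, and an algorithm computes a formula for it. In particular, $V$ is an algebraic number that can be computed exactly.

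The proof is in Appendix E. We make no claim about the running time.

## VI. Examples

In both examples $\delta=1$, the leader has no private type, and all followers have the same type in period 1. In the *continuum version* of a game, the next mean field is exactly $\phi_s(\gamma)$ and no single follower affects it.

### A. Technology adoption

Let $T=2$. In period 1 each follower adopts ($a=1$) or does not ($a=0$), and the leader earns the fraction of adopters. A follower's next type equals his action with probability $3/4$. Thus $\alpha=2z(1)-\frac12$ estimates the adoption rate. In period 2 the leader posts a price $b\in\{0,1\}$. Type 0 earns nothing, and type 1 earns $e(\alpha)-b$, where
$$e(\alpha)=8(\alpha-\tfrac14)(\alpha-\tfrac12).$$
The product is attractive when it is exclusive and when it is popular.

In the continuum version, let the leader charge $b=1$ if $|e(\alpha)|<\frac12$ and $b=0$ otherwise. Then $e(\alpha)-b$ never vanishes, and it is positive at $\alpha=0$ and $\alpha=1$. So full adoption is the only equilibrium.

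The master equation gives $V=\frac14$. To see this, note that $V_2(z,\lambda)=\max_b\lambda(1)(e(\alpha)-b)$. Let $\Lambda_1(\alpha)$ be the weight that $\Lambda$ puts on type 1. With $w=0$ every $\alpha\in[0,1]$ is a best response, and the expression in (1) is
$$\alpha+\max_b\Lambda_1(\alpha)(e(\alpha)-b).$$
If $\Lambda_1(0)\le0$, this equals $0$ at $\alpha=0$. If $\Lambda_1(\frac14)\ge0$, it equals $\frac14$ at $\alpha=\frac14$. Otherwise $\Lambda_1$ has a zero $\alpha<\frac14$ by continuity, and there the expression equals $\alpha$. Hence $V\le\frac14$.

Conversely, take $\Lambda=(-\Lambda_1,\Lambda_1)$, with $\Lambda_1\ge0$ large on $[0,\frac14-\theta]$ and zero on $[\frac14,1]$. Since $\alpha<1$ forces $w(1)\le w(0)$, this gives $V\ge\frac14-\theta$.

Now remove the price and let type 1 earn $|\alpha-\frac12|$. The same two arguments give $V=\frac12$. With $N$ followers, however, $\alpha$ fluctuates on the scale $N^{-1/2}$ whatever the others do. So adopting is better than not adopting by at least a constant times $N^{-1/2}$. Hence $W_N(\varepsilon_N)\to1$ when $\varepsilon_N=o(N^{-1/2})$.

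### B. Competing technologies

Let $B\subset[0,1]^2\times[0,1]^5$ be finite, with points $b=(\xi_b,c_b)$, and let $\rho\in(0,1]$. The game $G(B,\rho)$ has three periods. Rewards not mentioned below are zero.

*Period 1.* Each follower chooses $a\in\{*,0,1,\dots,5\}$. Here $*$ is the leader's product, and she earns the fraction that chooses it. A follower's next type equals his action with probability $\frac12$, and otherwise it is uniform on the seven values.

*Period 2.* Let $\alpha_j(z)=2z(j)-\frac17$. Let $\xi(z)$ be the point of $[0,1]^2$ nearest to $(10\alpha_1-1,\,10\alpha_2-1)$, and let
$$\beta(z)=20\max\Big\{0,\ 1-20\min_{0\le j\le5}\alpha_j(z)\Big\}.$$
The leader chooses $b\in B$. A follower of type $*$ earns $\rho-|\xi(z)-\xi_b|+\beta(z)$. Each follower then chooses $a\in\{\pm1\}^5$. His next type $(x',x'')\in\{\pm1\}^5\times\{\pm1\}^5$ has independent coordinates, with means $\mathbb Ex'=d(x,b)/2$ and $\mathbb Ex''=a/2$. Here $d(0,b)=0$, $d(*,b)=-c_b$, and $d(j,b)$ is the $j$-th unit vector for $1\le j\le5$.

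*Period 3.* Let $k(z)$ be twice the mean of $x''$ under $z$. A follower earns $2(x'+x'')\cdot k(z)$.

Thus in period 2 the followers play a coordination game, and its outcome $k$ determines the value of each technology.

**Proposition 1.** There are absolute constants $c_0,C_0>0$ with the following properties. Below, $f$ ranges over the continuous maps $[0,1]^2\to[0,1]^5$.

(i) If some $f$ has its graph within distance $\rho/2$ of $B$, then $W_N(\varepsilon)\ge1-\varepsilon$ for all large $N$ and all $\varepsilon\le c_0\rho$.

(ii) If no $f$ has its graph within distance $16\rho$ of $B$, then $W_N(\varepsilon)=0$ for all $N\ge C_0\rho^{-4}$ and all $\varepsilon\ge0$.

Both statements remain true if the followers' rewards are changed by at most $c_0\rho$.

The proof is in Appendix F. By the Novikov–Boone theorem [20, Ch. 12], there is a finitely presented group for which no algorithm decides whether a word represents the identity. Fix such a group.

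**Theorem 4.** An algorithm maps each word to rational $(B,\rho)$ such that, in $G(B,\rho)$:

(i) If the word is trivial, then $V=1$, and $W_N(0)=1$ for all large $N$.

(ii) If the word is nontrivial, then $V=0$, and $W_N(0)=0$ for all $N\ge C_0\rho^{-4}$.

(iii) In both cases, the leader has a policy in the continuum version under which equilibria exist and all of them give her $1$.

Consequently, no algorithm approximates $V$ on these games with error less than $\frac12$. Nor does any algorithm compute from the game an $N_1$ such that $W_N(0)\ge V-\frac12$ for all $N\ge N_1$.

*Proof.* The group is the fundamental group of a finite two-dimensional simplicial complex $\Sigma$. By general position we can place $\Sigma$ in $[0,1]^5$ with rational vertices. Fix a rational $r>0$ such that the open $r$-neighborhood of $\Sigma$ retracts onto $\Sigma$.

Let $I=[\frac14,\frac34]^2$, and let $\operatorname{pr}:[0,1]^2\to I$ be the nearest-point map. Represent the word by a rational piecewise linear loop $\ell:\partial I\to\Sigma$, and compute a Lipschitz constant $L$ for it. Put
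$$S=(I\times\Sigma)\ \cup\ \{(\xi,\ell(\operatorname{pr}\xi)):\xi\in[0,1]^2\setminus I\}.$$
Choose a rational $\rho>0$ with $16\rho<\frac14$ and $16\rho(1+L)<r$. Choose a finite rational $B\subset S$ such that every point of $S$ is within $\rho/2$ of $B$.

If the word is trivial, $\ell$ extends to a continuous map $\bar\ell:I\to\Sigma$. The graph of $f=\bar\ell\circ\operatorname{pr}$ lies in $S$, so Proposition 1(i) applies.

Conversely, suppose that the graph of some $f$ lies within $16\rho$ of $B$. Then $f$ maps into the $r$-neighborhood of $\Sigma$. For $\xi$ on the boundary of the unit square, the nearby point of $B$ lies over the complement of $I$. Therefore $|f(\xi)-\ell(\operatorname{pr}\xi)|\le16\rho(1+L)<r$. The straight-line homotopy, followed by $f$ and the retraction, contracts the boundary loop $\ell\circ\operatorname{pr}$ in $\Sigma$. Since $\operatorname{pr}$ has degree one on the boundary, the word is trivial. So Proposition 1(ii) applies to nontrivial words. In both cases Theorem 1 gives the value of $V$.

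For (iii), let the leader choose any $b$ with $|\xi(z)-\xi_b|\le\rho/2$. In a continuum equilibrium $k\in[-1,1]^5$. Up to a common constant, types $0$, $j$ and $*$ are worth $0$, $k_j$, and at least $\rho/2+\beta-|k|$. If all of $0,\dots,5$ were chosen, then $k=0$ and $*$ would be strictly better. So one of them is unused. Then $\beta=20$, and $*$ is the only best response. Choosing $*$ and then a common action in period 2 is an equilibrium.

The first consequence follows from (i) and (ii). For the second, note that for a fixed $N$ the game is finite with rational data. So the Tarski–Seidenberg procedure [19] decides whether $W_N(0)>0$. Applying it at an $N\ge\max\{N_1,C_0\rho^{-4}\}$ would solve the word problem. ∎

## VII. Conclusion

For finite games with Lipschitz data and positive follower transitions that do not depend on the leader's type, we identified the large-population limit of the value that a committed leader can guarantee against approximate equilibria. It is given by a master equation in the common belief, the mean field and a multiplier. A finite population leaves one trace in the limit, namely the continuity of the multiplier field. This constraint can change the value from the best payoff to the worst, and it can make the value uncomputable.

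Two questions remain open. One is whether exact equilibria give the same limit for generic games. The other is what replaces the equation when transitions may vanish or may depend on the leader's type.

## Appendix A: The finite population

In Appendices A–C the horizon is finite. In Appendices B and C, the recursion may start from any $H_{T+1}\ge0$.

*Proof of Lemma 1.* Let $h=(z_{1:t},b_{1:t})$, and let $\omega$ list the followers' types and actions up to $t$. Let $P_h$ be the law of $\omega$ when each follower runs his strategy and the kernel $Q^f$ along the fixed sequence $h$, whatever the actual counts are. Under $P_h$ the followers are independent. Multiplying the transition probabilities gives
$$\mathbb P(y_{1:t},h,\omega)=\ell(y_{1:t},h)\ \mathbf 1\{\omega\text{ has empirical distributions }z_{1:t}\}\ P_h(\omega).\tag{3}$$
Here $\ell$ is the product of the leader's factors $\pi_1$, $\sigma$ and $Q^l$, so $\sum_{y_{1:t}}\ell\le1$. The same factorization holds when the next types are included. This gives the conditional independence and the belief update.

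Sum $\ell$ over $y_{1:t-1}$, with and without the last factor of $\sigma$, and let $g(b_t|y_t)$ be the ratio of the two sums. By induction on $t$, the policy formed by these prescriptions has the same sums. It therefore induces the same law of $(y_t,h,\omega)$ for every $t$ and $\tau$. ∎

Fix $(\sigma,\tau)$, and let $P$ be the law of the path $(y_{1:T},z_{1:T},b_{1:T})$. An *outsider* is an extra follower who moves along this path but is not counted in $z$. Let $P\otimes\tau'$ be the joint law of the path and his trajectory when he uses $\tau'$.

**Lemma 2.** Suppose that follower $i$ switches to any strategy $\tau'$. The joint law of the path and his trajectory is then within $C/\sqrt N$ of $P\otimes\tau'$ in total variation. The constant depends only on $T$, $\eta$ and the sizes of the followers' type sets.

*Proof.* Modify the game by counting, in place of $i$, a dummy with independent uniform types. In the modified game the joint law is $P^i\otimes\tau'$, where $P^i$ does not depend on $\tau'$.

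Realize each type draw of the other followers by a coin. With probability $\eta$ the type is uniform, and otherwise it comes from the residual kernel. Condition on all the coins, and let $n$ be the number of followers $j\ne i$ whose $T$ draws are all uniform. Track the path and the trajectories of everyone except these $n$ followers.

The two games have the same transition kernels for the tracked variables, except when $z_t$ is generated. At that step, subtract the counts of the tracked followers other than $i$. In the modified game, what remains is a uniform multinomial vector with $n+1$ trials. In the true game it is such a vector with $n$ trials, plus one unit at $x^i_t$. The likelihood ratio at a count vector $\nu$ is $|X|\nu(x_t^i)/(n+1)$, and its variance is at most $|X|/(n+1)$. So each step contributes at most $\sqrt{|X|/(n+1)}$ to the total variation distance.

Since $\mathbb E[1/(n+1)]\le1/(N\eta^T)$, the true law is within $C/\sqrt N$ of $P^i\otimes\tau'$. Taking $\tau'=\tau^i$ shows that $P^i$ is within $C/\sqrt N$ of $P$. ∎

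## Appendix B: Part 1: Leader

Define
$$\operatorname{gap}_s(\gamma,w)=\sum_{x,a}z(x)\gamma(a|x)\big[(M_sw)(x)-q_s(x,a;w)\big].$$
If $z$ has full support, the gap vanishes exactly when $\gamma\in BR_s(w)$.

We define *scenarios* recursively. Each has a follower value $u\in\mathbb R^X$, a leader value $v$, and a defect $D\ge0$. A scenario from period $T+1$ is any $(u,v)$ whose coordinates lie in $[-H_{T+1},H_{T+1}]$, with $D=0$.

Let $\sigma$ be a policy for periods $t,\dots,T$. A scenario of $\sigma$ from $(t,\pi,z)$ specifies three things for each $b$ with $p_b>0$, where $s=(\pi_b,z,b)$:

- a prescription $\gamma_b$;
- a finitely supported random mean field $z'$;
- for each value of $z'$, a scenario of the continuation of $\sigma$ from $(t+1,F_s,z')$.

Let $(w_b,\bar v_b,\bar D_b)$ be the expectation of $(u,v,D)$ over these continuation scenarios. Then
$$u=\sum_bp_bM_sw_b,\qquad v=\sum_bp_b\big[r_s(\gamma_b)+\delta\bar v_b\big],$$
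$$D=\sum_bp_b\big[\operatorname{gap}_s(\gamma_b,w_b)+\mathbb E|z'-\phi_s(\gamma_b)|+\delta\bar D_b\big].$$
All coordinates of $(u,v)$ lie in $[-H_t,H_t]$.

**Lemma 3.** Let $N\ge2$. An $\varepsilon$-equilibrium given $\sigma$ induces, for each $z_1$, a scenario from $(1,\pi_1,z_1)$ with zero terminal values. Averaging over $z_1$ gives $\mathbb Ev=J^l$ and $\mathbb ED\le\varepsilon+C\sqrt{\log N/N}$.

*Proof.* Let $\mu_t$ be the empirical distribution of types and actions. Define $\gamma_t$ by $z_t(x)\gamma_t(a|x)=\mathbb E[\mu_t(x,a)|h_t,b_t]$, and give $z_{t+1}$ its actual conditional law. Lemma 1 gives $\mathbb Ev=J^l$.

The vector $u$ is the outsider's optimal value. So his loss from any strategy, relative to the optimum, is the expectation of
$$\sum_t\delta^{t-1}\big[(M_{s_t}w_t)(x_t)-q_{s_t}(x_t,a_t;w_t)\big].$$
By Lemma 2 and the equilibrium condition, this expectation is at most $\varepsilon+C/\sqrt N$ under $P\otimes\tau^i$. The sum is a bounded function of the path and the trajectory. So, by Lemma 2 again, a bound of the same form holds for follower $i$ in the true game. Averaging over $i$ bounds the gap terms of $\mathbb ED$.

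For the other terms, fix $h=(h_t,b_t)$, and let $\hat\mu(h)$ be the mean of $\mu_t$ under $P_h$. By (3) and Hoeffding's inequality,
$$\mathbb P\big(h,\ |\mu_t-\hat\mu(h)|>\kappa\big)\le Ce^{-N\kappa^2/C}.$$
There are at most $(N+1)^C$ histories. A union bound gives $\mathbb E|\mu_t-\hat\mu(h)|\le C\sqrt{\log N/N}$, and hence a bound of the same form on $\mathbb E|\mu_t-\mathbb E[\mu_t|h]|$. Given the current types and actions, the next types are independent. Therefore $\mathbb E|z_{t+1}-\phi_{s_t}(\gamma_t)|\le C\sqrt{\log N/N}$. ∎

**Lemma 4.** The functions $U_t$ and $V_t$ are lower semicontinuous, and are bounded in absolute value by $H_t(1+|\lambda|)$.

*Proof.* We use backward induction. The field $\Lambda=0$ gives the lower bound. For the upper bound, fix $\Lambda$. Kakutani's theorem gives $(\gamma,w)\in\mathcal E_t(s)$ such that $w$ maximizes $\Lambda(\phi_s(\gamma))\cdot w$ over the cube $\|w\|_\infty\le H_{t+1}$. At this pair the square bracket in (1) is at most $H_{t+1}$.

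The sets $\mathcal E_t(s)$ have a closed graph and lie in a fixed compact set. So for fixed $\Lambda$ the infimum in (1) is attained and is lower semicontinuous in $(s,\lambda)$. For fixed $g$, each term of (2) is lower semicontinuous where $p_b>0$, and it tends to zero as $p_b\to0$. Suprema preserve lower semicontinuity. ∎

**Lemma 5.** Let $z$ have full support, and let $c<V_t(\pi,z,\lambda)$. There are a policy for periods $t,\dots,T$ and a constant $L$ such that every scenario of this policy, from any $(t,\tilde\pi,\tilde z)$, satisfies
$$v+\lambda\cdot u\ge c-L\big(D+|\tilde\pi-\pi|+|\tilde z-z|\big).$$

*Proof.* The claim holds at $T+1$. Assume it at $t+1$. The constant $L$ may increase from line to line.

*The followers' move.* Fix $s=(\pi,z,b)$ and $c<U_t(s,\lambda)$. Choose $\Lambda$ and $\theta>0$ such that the expression in (1) exceeds $c+2\theta$ throughout $\mathcal E_t(s)$. Let $Z$ be the compact set of points $\phi_s(\gamma)$ with $(\gamma,w)\in\mathcal E_t(s)$. For $m\in Z$, put
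$$n(m)=\delta^{-1}\max\big\{c+2\theta-r_s(\gamma)-\lambda\cdot M_sw+\delta\Lambda(m)\cdot w:\ (\gamma,w)\in\mathcal E_t(s),\ \phi_s(\gamma)=m\big\}.$$
The function $n$ is upper semicontinuous, and $n(m)<V_{t+1}(F_s,m,\Lambda(m))$. Choose $c_m$ strictly between these two numbers. The induction hypothesis gives a policy $\sigma_m$ and a constant $L_m$ for $c_m$. Define
$$G_m(z')=c_m-L_m|z'-m|-H_{t+1}|\Lambda(z')-\Lambda(m)|.$$
Then $G_m>n$ on a neighborhood of $m$ in $Z$. So the maximum $G$ of finitely many $G_m$ is continuous and exceeds $n$ on all of $Z$. After observing $z'$, the leader plays $\sigma_m$ for an $m$ that attains this maximum.

Now let the actual situation be $\tilde s=(\tilde\pi,\tilde z,b)$, and put $\Delta=|\tilde\pi-\pi|+|\tilde z-z|$. Since $|F_{\tilde s}-F_s|\le C\Delta$, each continuation scenario satisfies
$$v'+\Lambda(z')\cdot u'\ge G(z')-L(D'+\Delta).$$
Let $\gamma$ be any prescription, and let $\tilde m=\phi_{\tilde s}(\gamma)$. By uniform continuity,
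$$G(z')-H_{t+1}|\Lambda(z')-\Lambda(\tilde m)|\ge G(\tilde m)-\theta-L|z'-\tilde m|.$$
Taking expectations over $z'$ gives
$$\bar v+\Lambda(\tilde m)\cdot w\ge G(\tilde m)-\theta-L\big(\bar D+\mathbb E|z'-\tilde m|+\Delta\big).\tag{4}$$

Consider the function
$$\Phi=r_{\tilde s}(\gamma)+\lambda\cdot M_{\tilde s}w+\delta\big[G(\tilde m)-\Lambda(\tilde m)\cdot w\big].$$
It is continuous in $(\tilde\pi,\tilde z,\gamma,w)$, which ranges over a compact set. The continuous nonnegative function $\operatorname{gap}_{\tilde s}(\gamma,w)+\Delta$ vanishes only when $\tilde s=s$ and $(\gamma,w)\in\mathcal E_t(s)$. At such points $\Phi>c+2\theta$, because $G>n$. By compactness, $\Phi\ge c+\theta-L(\operatorname{gap}_{\tilde s}+\Delta)$ everywhere. Together with (4), this gives
$$r_{\tilde s}(\gamma)+\delta\bar v+\lambda\cdot M_{\tilde s}w\ge c-L\big(\operatorname{gap}_{\tilde s}(\gamma,w)+\mathbb E|z'-\tilde m|+\delta\bar D+\Delta\big).\tag{5}$$

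*The leader's move.* Let $c<V_t(\pi,z,\lambda)$. Choose $g$, and numbers $c_b<U_t((\pi_b,z,b),\lambda)$, with $\sum_bp_bc_b\ge c$. The leader plays $g$. After an action $b$ with $p_b>0$ she continues as above, and otherwise she continues arbitrarily. Under the prior $\tilde\pi$,
$$\sum_b|\tilde p_b-p_b|\le|\tilde\pi-\pi|,\qquad\sum_{b:\,p_b>0}\tilde p_b|\tilde\pi_b-\pi_b|\le2|\tilde\pi-\pi|.$$
All values are bounded, so averaging (5) with the weights $\tilde p_b$ proves the claim. ∎

Apply Lemma 5 at $(1,\pi_1,m_1)$ with $\lambda=0$ and $c=V-\theta$. Lemma 3 and the bound $\mathbb E|z_1-m_1|\le C/\sqrt N$ then give Theorem 1(a).

## Appendix C: Part 2: Followers

Fix $N$ and $\sigma$. The followers will keep track of a *nominal* belief $\pi$ and a *nominal* mean field $m$, whose entries are at least $\eta$. The leader continues to react to the actual public history $h$.

Let $P_N(z'|h,b,\gamma)$ be the actual law of the next empirical distribution when all followers independently use $\gamma$. It is continuous in $\gamma$.

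Let $K_{T+1}$ be the cube of radius $H_{T+1}$ in $\mathbb R^X\times\mathbb R$. For $s=(\pi,m,b)$, define recursively, using Minkowski sums,
$$\begin{aligned}
\bar K(\gamma)&=\sum_{z'}P_N(z'|h,b,\gamma)\ \operatorname{conv}K_{t+1}\big((h,b,z'),F_s,\phi_s(\gamma)\big),\\
K_t^+(h,s)&=\big\{(M_sw,\ r_s(\gamma)+\delta\bar v):\ (w,\bar v)\in\bar K(\gamma),\ \gamma\in BR_s(w)\big\},\\
K_t(h,\pi,m)&=\sum_bp_b\,K_t^+\big(h,(\pi_b,m,b)\big).
\end{aligned}$$
In the last line, $p_b$ and $\pi_b$ come from the prescription that $\sigma$ assigns to $h$.

By induction, these sets are nonempty, lie in the cube of radius $H_t$, and have closed graphs in $(\pi,m)$. Nonemptiness follows from Kakutani's theorem, applied to the product of $BR_s(w)$ and the $w$-projection of $\bar K(\gamma)$. Closedness follows from boundedness and continuity, since the terms with $p_b\to0$ vanish.

**Lemma 6.** For all $h,\pi,m,\lambda$,
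$$\min\{v+\lambda\cdot u:(u,v)\in K_t(h,\pi,m)\}\le V_t(\pi,m,\lambda).$$

*Proof.* Equality holds at $T+1$. Assume the claim at $t+1$. By (2), it suffices to show that $U_t(s,\lambda)\ge c$ whenever $c<\min_{K_t^+(h,s)}(v+\lambda\cdot u)$.

*A continuous choice of prescriptions.* Let $Z$ be the polytope of all points $\phi_s(\gamma)$. For $m'\in Z$, choose $\gamma_{m'}$ among the prescriptions with $\phi_s(\gamma)=m'$ as follows. First maximize the followers' immediate reward $\sum_{x,a}m(x)\gamma(a|x)q_s(x,a;0)$. Then minimize $r_s(\gamma)$. Then minimize the coordinates of $\gamma$ in turn.

The value of a linear program over a polytope is continuous in its right-hand side, on the set where it is feasible. Applying this to each step shows that $\gamma_{m'}$ is continuous in $m'$.

Since $m$ has full support, $\gamma\in BR_s(w)$ holds exactly when $\gamma$ maximizes the immediate reward plus $\delta\phi_s(\gamma)\cdot w$. It follows that
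$$\gamma\in BR_s(w),\ \ \phi_s(\gamma)=m'\quad\Longrightarrow\quad\gamma_{m'}\in BR_s(w),\ \ r_s(\gamma_{m'})\le r_s(\gamma).\tag{6}$$

*Separation.* Let $E(m')=\{w:(\gamma_{m'},w)\in\mathcal E_t(s)\}$. This set is compact and convex, and $M_sw$ is affine on it. With $\min\emptyset=+\infty$, define
$$\Psi(m',\lambda')=\delta\min_{(w,\bar v)\in\bar K(\gamma_{m'})}(\bar v+\lambda'\cdot w)+\min_{\tilde w\in E(m')}\big[r_s(\gamma_{m'})+\lambda\cdot M_s\tilde w-\delta\lambda'\cdot\tilde w\big].$$
Both minima are over compact convex sets, and the objectives are affine. By the minimax theorem, $\sup_{\lambda'}\Psi(m',\lambda')$ is the minimum of $r_s(\gamma_{m'})+\delta\bar v+\lambda\cdot M_sw$ subject to $w=\tilde w$. Each feasible point gives an element of $K_t^+(h,s)$. So this supremum exceeds $c$.

The function $\Psi$ is lower semicontinuous in $m'$ and concave in $\lambda'$. Hence finitely many open sets $\{\Psi(\cdot,\lambda_j)>c\}$ cover $Z$. Take a partition of unity $(\chi_j)$ subordinate to this cover, and let $\Lambda=\sum_j\chi_j\lambda_j$. By concavity, $\Psi(m',\Lambda(m'))>c$ on $Z$. Extend $\Lambda$ continuously to $\mathcal P(X)$.

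By the induction hypothesis, the first minimum in $\Psi$ is at most $V_{t+1}(F_s,m',\lambda')$. By (6), the expression in (1) is then at least $\Psi(m',\Lambda(m'))>c$ at every $(\gamma,w)\in\mathcal E_t(s)$, where $m'=\phi_s(\gamma)$. So $U_t(s,\lambda)\ge c$. ∎

**Lemma 7.** For every $N$ and $\sigma$, the $T$-period game has a symmetric $(C/\sqrt N+2\delta^TH_{T+1})$-equilibrium with
$$J^l\le V_1(\pi_1,m_1,0)+C/\sqrt N+\delta^TH_{T+1}.$$

*Proof.* For each $z_1$, Lemma 6 gives $(u_1,v_1)\in K_1(z_1,\pi_1,m_1)$ with $v_1\le V_1(\pi_1,m_1,0)$. We unfold this point forward in time.

A point of $K_t$ supplies, for each $b$ with $p_b>0$, a prescription $\gamma_t$ and a point $(w,\bar v)\in\bar K(\gamma_t)$. The Shapley–Folkman lemma [18] says that a point of a sum of convex hulls in $\mathbb R^d$ can be written with all but $d$ summands in the original sets. Moreover, each $P_N(z'|h,b,\gamma)$ is at most $C/\sqrt N$. This is because the count of a given type is a sum of $N$ independent Bernoulli variables with parameters in $[\eta,1-\eta]$. We can therefore choose points $(u_{t+1},v_{t+1})\in K_{t+1}$, one for each $z'$, whose $P_N$-average is within $C/\sqrt N$ of $(w,\bar v)$.

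The followers play $\gamma_t$. The nominal state moves to $\pi_{t+1}=F_s$ and $m_{t+1}=\phi_s(\gamma_t)$. After an action of nominal probability zero, they use arbitrary prescriptions and keep updating $m$ in the same way.

The Lipschitz assumption and conditional independence give
$$\mathbb E|z_{t+1}-m_{t+1}|\le C\,\mathbb E|z_t-m_t|+C/\sqrt N,$$
so $\mathbb E|z_t-m_t|\le C/\sqrt N$ for all $t\le T$. Let $P^\circ$ be the law of the path when $Q^l$ is evaluated at $m_t$ instead of $z_t$. It is within $C/\sqrt N$ of $P$ in total variation, and under it the nominal beliefs are the true posteriors.

By Lemma 2, a follower's payoff from any strategy is within $C/\sqrt N$ of an outsider's payoff. Replace $P$ by $P^\circ$, and evaluate the outsider's rewards and transitions at $m_t$. This changes his payoff by at most $C/\sqrt N$, uniformly over strategies.

In the resulting control problem, the vectors $u_t$ satisfy the Bellman equations with terminal payment $u_{T+1}$, up to $C/\sqrt N$ per period. The prescriptions $\gamma_t$ attain the maxima. Removing the terminal payment changes each payoff by at most $\delta^TH_{T+1}$. This proves the equilibrium claim. The same replacements show that $J^l$ is within $C/\sqrt N+\delta^TH_{T+1}$ of $\mathbb Ev_1$. ∎

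Taking $H_{T+1}=0$ gives Theorem 1(b).

## Appendix D: Proof of Theorem 2

The function $V^{(T)}$ is the $V_1$ of the $T$-period recursion with $H_{T+1}=H$. By Lemma 4, it is lower semicontinuous and bounded in absolute value by $H(1+|\lambda|)$. In particular $V^{(1)}\ge V^{(0)}$. Since $\mathcal T$ is monotone, the sequence increases, and it stays below every solution that is at least $V^{(0)}$.

On a compact set, the minimum of an increasing sequence of lower semicontinuous functions converges to the minimum of the limit. Applying this in (1) for each fixed $\Lambda$ gives $\mathcal TV^\infty=V^\infty$.

Below, all value functions are evaluated at $(\pi_1,m_1,0)$.

*Upper bound.* Extend the profile of Lemma 7 arbitrarily after period $T$. It is then a $(C/\sqrt N+4\delta^TH)$-equilibrium of the infinite game, with $J^l\le V^\infty+C/\sqrt N+2\delta^TH$. Letting $N\to\infty$ and then $T\to\infty$ gives $\limsup_NW_N(\varepsilon)\le V^\infty$ for every $\varepsilon>0$.

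*Lower bound.* Fix $T$ and $c<V^{(T)}$. Take the policy and the constant $L$ of Lemma 5, and extend the policy arbitrarily. For $T'>T$, an $\varepsilon$-equilibrium is an $(\varepsilon+2\delta^{T'}H)$-equilibrium of the game stopped at $T'$.

Cut the scenario of Lemma 3 for that game after period $T$. The result is a $T$-period scenario with terminal values bounded by $H$, and its defect is no larger. Hence
$$J^l\ge c-\delta^{T'}H-L\big(\varepsilon+2\delta^{T'}H+C_{T'}\sqrt{\log N/N}\big).$$
Let $N\to\infty$, then $T'\to\infty$, then $\varepsilon\downarrow0$. Finally let $c\uparrow V^{(T)}$ and $T\to\infty$. ∎

## Appendix E: Proof of Theorem 3

We use quantifier elimination, cylindrical decomposition and Hardt's theorem [19]. Hardt's theorem says that the target of a continuous semialgebraic map has a finite semialgebraic partition, over each piece of which the map is semialgebraically a product. It holds over the real algebraic numbers. So the partition and the trivializations can be found by enumerating formulas and checking them by quantifier elimination.

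Assume that a formula for $V_{t+1}$ is known, and identify $\mathcal P(X)$ with $[0,1]$. For a parameter $\mathbf p=(s,\lambda,c)$, let $O_{\mathbf p}$ be the set of $(m,\lambda')\in[0,1]\times\mathbb R^2$ with the following property. The expression in (1), with $\lambda'$ in place of $\Lambda(m)$, exceeds $c$ for all $(\gamma,w)\in\mathcal E_t(s)$ with $\phi_s(\gamma)=m$.

This is a semialgebraic family. By Lemma 4 and compactness, each $O_{\mathbf p}$ is relatively open, and $U_t(s,\lambda)>c$ exactly when $O_{\mathbf p}$ contains the graph of a continuous function on $[0,1]$.

Apply Hardt's theorem to the projection of the family onto $(\mathbf p,m)$, and refine the partition to a cylindrical one. Over each cell of parameters, $[0,1]$ is cut at semialgebraic points $0=m^0<\dots<m^k=1$. Over each open interval between them, $O_{\mathbf p}$ is a finite disjoint union of *tubes*. A tube is the product of the interval with one path-connected component of the fiber, and it depends semialgebraically on $\mathbf p$.

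We claim that a continuous graph exists exactly when there are points $(m^j,\lambda_j)\in O_{\mathbf p}$ and, for each $j\ge1$, a tube over $(m^{j-1},m^j)$ that contains

- $(m,\lambda_{j-1})$ for all $m$ slightly above $m^{j-1}$, and
- $(m,\lambda_j)$ for all $m$ slightly below $m^j$.

For necessity, take $\lambda_j=\Lambda(m^j)$. The graph stays in one tube over each interval. By openness, for $m$ near $m^j$, the segment from $\lambda_j$ to $\Lambda(m)$ lies in the fiber over $m$. For sufficiency, keep $\Lambda$ constant near each $m^j$, and join the pieces by paths inside the tubes.

The condition is first order in $\mathbf p$. So quantifier elimination gives a formula for $U_t$, and then by (2) a formula for $V_t$. ∎

## Appendix F: Proof of Proposition 1

Here all constants are absolute, and those denoted by $C$ do not depend on $c_0\le1$. We allow the perturbation of the rewards throughout. It changes each follower's payoff by at most $3c_0\rho$.

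### Proof of (i)

Let the leader choose $b$ with $|\xi(z)-\xi_b|+|f(\xi(z))-c_b|\le\rho/2$. Consider an $\varepsilon$-equilibrium. Let $\bar\gamma$ be the average of the followers' mixed actions in period 1, and let $m=\mathbb Ez_2$. Then $\alpha(m)=\bar\gamma$ and $\mathbb E|z_2-m|\le C/\sqrt N$.

With the unperturbed rewards, an outsider of type $x$ who plays $a$ in period 2 earns $(d(x,b)+a)\cdot k(z_3)$ on average in period 3. The best choice of $a$ does not depend on $x$. So, up to a common constant, his values in period 2 are
$$w(0)=0,\qquad w(j)=\bar k_j,\qquad w(*)=\mathbb E\big[\rho-|\xi(z_2)-\xi_b|+\beta(z_2)-c_b\cdot k(z_3)\big],$$
where $\bar k=\mathbb Ek(z_3)$. Any strategy that starts with the action $a$ loses at least $\frac12(\max w-w(a))$. By Lemma 2,
$$\sum_a\bar\gamma(a)\big(\max w-w(a)\big)\le\epsilon':=2\varepsilon+C(N^{-1/2}+c_0\rho).\tag{7}$$

We have $\mathbb E[k(z_3)|z_2,b]\in[-1,1]^5$. Compare $c_b$ with $f(\xi(m))\in[0,1]^5$ and use the uniform continuity of $f$. For all large $N$, uniformly over profiles, this gives
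$$w(*)\ge\rho/3+\beta(m)-|\bar k|.$$

Suppose that $\bar\gamma(j)\ge\frac1{40}$ for all $j\in\{0,\dots,5\}$. Then (7) gives $w(*)\le40\epsilon'$ and $|\bar k_j|\le40\epsilon'$. Hence $\rho/3\le240\epsilon'$, which is false for small $c_0$ and large $N$.

So some $\bar\gamma(j)$ is less than $\frac1{40}$, and $\beta(m)\ge10$. Then $w(*)\ge5$, while $w(j)\le1$. By Lemma 2, a strategy that starts with $a\ne*$ loses at least $1$ in the true game. Each follower therefore chooses $*$ with probability at least $1-\varepsilon$. ∎

### Proof of (ii)

Fix any leader policy. We construct an exact equilibrium in which nobody chooses $*$.

*Step 1: period 2.* Suppose that all other followers play $\kappa\in\{\pm1\}^5$. A follower who plays $a$ has the unperturbed expected period-3 reward
$$\tfrac{N-1}N(d+a)\cdot\kappa+\tfrac1N(d\cdot a+20),\qquad d=d(x,b).$$
For $N\ge4$, the action $a=\kappa$ beats every other action by at least $1$. It stays optimal after a small perturbation. Its reward is $d\cdot\kappa$ plus a constant. So any rule $\kappa(z_2,b)\in\{\pm1\}^5$ is a continuation equilibrium.

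*Step 2: a point where the leader's action is dispersed.* For $\xi\in[0,1]^2$, let $\gamma^\xi$ give the actions $*,0,1,\dots,5$ the probabilities
$$\tfrac1{10}\big(0,\ 5-\xi_1-\xi_2,\ 1+\xi_1,\ 1+\xi_2,\ 1,\ 1,\ 1\big).$$
The resulting mean field $m$ satisfies $\xi(m)=\xi$ and $\beta(m)=0$. Let $f(\xi)=\mathbb Ec_b$ when all followers use $\gamma^\xi$. This is a polynomial in $\xi$. By hypothesis, some $(\xi,f(\xi))$ is farther than $16\rho$ from $B$. Fix this $\xi$, write $\bar c=f(\xi)$, and take expectations under $\gamma^\xi$. Then
$$\mathbb E\big[|\xi-\xi_b|+|c_b-\bar c|\big]>16\rho.\tag{8}$$

*Step 3: local variations.* For $\theta\in\mathbb R^5$ with $|\theta|\le1$, let $\gamma(\theta)$ be obtained from $\gamma^\xi$ by moving the mass $\theta_j/\sqrt N$ from action $0$ to action $j$. We take $N\ge400$, so this is a probability vector. The likelihood ratio of the period-2 types is $\prod_i(1+N^{-1/2}\theta\cdot\psi(x^i))$, where
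$$\psi_j(x)=\tfrac12\big(\mathbf 1\{x=j\}/m(j)-\mathbf 1\{x=0\}/m(0)\big).$$
The vector $\psi$ is bounded, has mean zero, and has covariance at least $\frac14\mathrm{Id}$. Let $\zeta=N^{-1/2}\sum_i\psi(x^i)$, which is a function of $z_2$.

The terms in the expansion of the product are orthogonal. So the part beyond $1+\theta\cdot\zeta$ has second moment at most $C|\theta|^4$. For every function $\chi(z_2,b)$ bounded by $1$, it follows that
$$\big|\mathbb E_\theta\chi-\mathbb E\chi-\theta\cdot\mathbb E[\zeta\chi]\big|\le C|\theta|^2.\tag{9}$$
Since $\mathbb E|\zeta|^4\le C$, there is an absolute $R$ with $\mathbb E[\zeta\zeta^\top\mathbf 1\{|\zeta|\le R\}]\succeq\frac18\mathrm{Id}$.

*Step 4: the choice of $\kappa$.* Define two centered rules with values in $[-1,1]^5$, taking signs coordinatewise:
$$\kappa^0=\frac{\operatorname{sgn}(c_b-\bar c)-\mathbb E\operatorname{sgn}(c_b-\bar c)}2,\qquad\kappa^1=\frac{\zeta\mathbf 1\{|\zeta|\le R\}-\mathbb E[\zeta\mathbf 1\{|\zeta|\le R\}]}{2R}.$$
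For $\nu\in[0,\frac18]$, let $\kappa=\frac12\kappa^0+\nu\kappa^1$. Then $\mathbb E\kappa=0$ and
$$\mathbb E[c_b\cdot\kappa]=\mathbb E[(c_b-\bar c)\cdot\kappa]\ge\tfrac18\mathbb E|c_b-\bar c|.$$
By (8),
$$\mathbb E\big[|\xi-\xi_b|+c_b\cdot\kappa\big]\ge2\rho.\tag{10}$$

The matrix $J=\mathbb E[\kappa\zeta^\top]$ has bounded entries. Its determinant is a polynomial of degree five in $\nu$, with leading coefficient at least $(16R)^{-5}$. So for some $\nu\in[0,\frac18]$ the determinant is bounded away from zero by an absolute constant. Fix this $\nu$. Then $\|J^{-1}\|\le C$.

We now round $\kappa$. Consider the polytope of all rules with values in $[-1,1]^5$ that have the same $\mathbb E\kappa$, $\mathbb E[\kappa\zeta^\top]$ and $\mathbb E[c_b\cdot\kappa]$. These are $31$ linear constraints, so a vertex has at most $31$ entries different from $\pm1$. Round those entries to $\pm1$.

Each value of $z_2$ has probability $\mathbb P(z_2)\le C/\sqrt N$, and $\mathbb P(z_2)|\zeta(z_2)|\le(\mathbb P(z_2)\,\mathbb E|\zeta|^2)^{1/2}$. So the rounding changes the $31$ quantities by at most $CN^{-1/4}$. The followers use the rounded rule in period 2.

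*Step 5: period 1.* Suppose that the other followers use $\gamma(\theta)$. Let $\Pi_a(\theta)$ be twice a follower's gain from choosing $a$ rather than $0$. It is continuous in $\theta$.

Conditioning on his own next type $x$ multiplies the law of $z_2$ by $z_2(x)/\mathbb E_\theta z_2(x)$. This changes bounded expectations by at most $C/\sqrt N$. Also $\mathbb E[|\xi(z_2)-\xi|+\beta(z_2)]\le C/\sqrt N$. So Step 1, (9) and (10) give
$$\begin{aligned}
(\Pi_1,\dots,\Pi_5)(\theta)&=J\theta+e(\theta),\qquad|e(\theta)|\le C\big(|\theta|^2+N^{-1/4}+c_0\rho\big),\\
\Pi_*(\theta)&\le-\rho+C\big(|\theta|+N^{-1/4}+c_0\rho\big).
\end{aligned}$$

Choose a small absolute $c_1>0$, then $c_0$ small and $C_0$ large, and let $N\ge C_0\rho^{-4}$. On the ball $|\theta|\le c_1\rho$ we have $\Pi_*<0$, and the map $\theta\mapsto-J^{-1}e(\theta)$ sends this ball into itself. At a fixed point, given by Brouwer's theorem, the actions $0,\dots,5$ have equal payoffs and $*$ is strictly worse. Thus $\gamma(\theta)$ followed by $\kappa$ is an exact equilibrium, and the leader earns $0$. ∎
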